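\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\LCB}{LCB}
\DeclareMathOperator{\KL}{KL}

\title{Sequential Estimation under Multiple Resources:\\ a Short Proof via Wald's Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Sequential Estimation under Multiple Resources (SEMR), a learner divides $n$ observations among $k$ sources of unknown quality and then estimates their common parameter. Masoumian, Kiyani and Yassaee gave a regret bound $O(n^{-3/2}\sqrt{\log n})$ for Gaussian sources and a lower bound $\Omega(n^{-3/2})$ for general families. We give short proofs of both, with the same explicit constants. The upper bound rests on Wald's identity and a one-sided tail bound for the best source alone. It requires a correction to the algorithm: the printed confidence radius lacks a Bernstein term, and we show that the bound is false without it. With a different radius, the same argument removes both the logarithm and the dimension from the leading term.
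\end{abstract}

\section{Introduction}

Suppose that several sensors measure one quantity with different, unknown precisions. Each reading then says something about the quantity and something about the sensor. A learner with a fixed budget would like to do almost as well as one who knows the best sensor in advance. Masoumian, Kiyani and Yassaee \cite{MKY} formulated this as a bandit problem whose regret is the excess mean squared error. This paper simplifies their analysis.

\subsection{Related Works}

We know of no later proof of the theorems of \cite{MKY}. We therefore compare with that paper and with the shortest bandit arguments known to us that can be adapted to its setting.

\subsubsection{Bandit}

The upper bound in \cite{MKY} uses a good event and a tuned sample size for each arm, bounds the pulls of each arm, and splits the arms according to their gaps. The clean-event argument \cite[Chapter 1]{Sl} is shorter. It still needs two-sided confidence intervals valid for all arms at once, and it loses a logarithm. The analysis of MOSS \cite{AB}, \cite[Chapter 9]{LS} avoids this loss by combining peeling, a separate count of suboptimal pulls, and a split by gaps.

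We borrow the comparison of indices at an arm's last pull from the clean-event argument. From the analysis of MOSS we borrow the variable measuring how far the best arm's index fails to be optimistic. Charging an arm's cumulative loss to an index level is in the spirit of Weber's proof of the Gittins theorem \cite{We}. Radii inversely proportional to the number of pulls appear in \cite{KN,SZZ}; the latter obtains cumulative regret $O(\sqrt{kn\log n})$.

For the lower bound, \cite{MKY} uses the Bretagnolle--Huber inequality. We use the environments of Auer et al.\ \cite{ACFS} and, like Garivier, M\'enard and Stoltz \cite{GMS}, compare expected fractions of pulls. The inequality $\log u\le u-1$ takes the place of data processing and Pinsker's inequality in their arguments.

\subsubsection{Distributed Estimation}

Work on distributed estimation typically limits the number of bits sent by each source, as in \cite{ZDJW}. Here the limit is on the number of samples. Closer to SEMR are \cite{CLGMA}, which allocates samples to estimate several means, and \cite{BLS}, which selects among sources of unknown noise level while maximizing reward.

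\subsection{Main Result}

The simplification comes from one observation. At its last pull, an arm has an index no greater than that of the best arm. This bounds the arm's accumulated sum of squares, and Wald's identity turns that bound directly into a regret bound. No tail estimate for a suboptimal arm is needed, nor a good event, a count of pulls, or a split by gaps.

Theorem \ref{upper} is the upper bound of \cite[Theorem 1]{MKY}, and Theorem \ref{nolog} sharpens it. Theorem \ref{lower} is the lower bound of \cite[Theorem 2]{MKY}. Two corrections to the printed statements are necessary.
\begin{itemize}
\item The printed algorithm has regret $n^{-1-o(1)}$ in a fixed environment (Proposition \ref{counter}). We add $4\Gamma(\log n)/s$ to its confidence radius after $s$ pulls, where $\Gamma$ is the known bound on the covariances.
\item The exponent $-2/3$ in \cite[Theorem 2]{MKY} is a misprint for the exponent $-3/2$ derived in its proof. For Gaussian sources, the sample mean has regret $O(1/n)$ under every policy.
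\end{itemize}

\subsection{Organization of The Paper}

Section \ref{back} gives the tools and the model, and Section \ref{alg} the upper bounds. Sections \ref{dec} and \ref{low} prove the lower bound. Section \ref{disc} discusses consequences. The appendices contain the two lemmas behind the upper bounds and the counterexample.

\section{Backgrounds and Problem Definition}\label{back}

\subsection{Bandit}

Each arm $i\in[k]$ carries an i.i.d.\ sequence $X^i_1,X^i_2,\dots$, independently of the other arms. In round $t\le n$ a possibly randomized policy chooses an arm $A_t$ from the past observations and sees its next unused sample $X_t$. Let $T_i$ be the total number of pulls of arm $i$. We use three standard facts.

\emph{Orthogonality.} If each $\phi_i(X^i_1)$ is centered and square integrable, then the $\phi_{A_t}(X_t)$ are martingale differences, and so
\begin{equation}\label{orth}
\E\Big\|\sum_{t=1}^n\phi_{A_t}(X_t)\Big\|^2=\sum_{i=1}^k\E[T_i]\;\E\|\phi_i(X^i_1)\|^2 .
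\end{equation}

\emph{Wald's identity.} Let $\xi_1,\xi_2,\dots$ be integrable and identically distributed. If $N$ is a bounded nonnegative random integer and $\{N\ge s\}$ is independent of $\xi_s$ for every $s$, then $\E\sum_{s\le N}\xi_s=\E[N]\,\E[\xi_1]$.

\emph{Ville's inequality.} A nonnegative supermartingale starting at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.

\subsection{Fisher Information}

A family of densities $f_\theta$, with $\theta$ in an open interval, is \emph{regular} if $\rho_\theta=\sqrt{f_\theta}$ is continuously differentiable in $L^2$. Write the derivative as $\frac12 l'_\theta\rho_\theta$. The score $l'_\theta$ is centered, and its variance $I^\theta$ is the Fisher information. The Cram\'er--Rao inequality (see \cite[Section I.7]{IH}) states that an unbiased estimator whose mean squared error is bounded near $\theta$ satisfies
\begin{equation}\label{CR}
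\E(\hat\theta-\theta)^2\ge 1/I^\theta .
\end{equation}
Indeed, unbiasedness gives $1=\int \frac{\rho_{\theta+h}-\rho_\theta}{h}\cdot(\hat\theta-\theta)(\rho_{\theta+h}+\rho_\theta)$. As $h\to0$, the quotient converges in $L^2$, and the rest of the integrand is bounded in $L^2$ and converges weakly. Thus $1=\E[l'_\theta\,(\hat\theta-\theta)]$, and Cauchy--Schwarz applies.

\subsection{Problem Definition}

An environment gives arm $i$ a distribution $P_{\theta,\Sigma_i}$. The common parameter $\theta\in\mathbb R^d$ and the $\Sigma_i$ are unknown. After $n$ rounds the learner reports an unbiased estimator $\hat\theta$. With $I_i^\theta$ the information matrix of arm $i$, the regret is
\[
\Reg(n)=\E\|\hat\theta-\theta\|^2-\min_i\Tr\big((nI_i^\theta)^{-1}\big).
\]
In \cite{MKY} the reference arm is defined as the maximizer of $\Tr I_i^\theta$. This is the same arm when $d=1$. When $d>1$ our regret is at least theirs, so our upper bounds cover both definitions.

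\section{Algorithm}\label{alg}

In this section arm $i$ is $\mathcal N(\theta,\Sigma_i)$, with $\|\Sigma_i\|_F\le\Gamma$ for a known $\Gamma$. Put $\mu_i=\Tr\Sigma_i\le\Gamma\sqrt d$. Let arm $1$ minimize $\mu_i$, and set
\[
\Delta_i=\mu_i-\mu_1,\qquad \alpha=\max\{2,(d-1)^2\}\ge d .
\]

\subsection{Lower Confidence Bound (LCB)}

Fix a concave nondecreasing function $b:[0,\infty)\to[0,\infty)$. Let $\bar X^i_s$ be the mean of the first $s$ samples of arm $i$, and define
\[
Q_i(s)=\sum_{j=1}^s\|X^i_j-\bar X^i_s\|^2,\qquad
\LCB_i(s)=\frac{Q_i(s)-\Gamma b(s)}{s},\qquad \LCB_i(0)=-\infty .
\]
\begin{quote}
\textbf{Algorithm LCB.} An arm that has been pulled $s$ times has index $\LCB_i(s)$. In each round pull an arm of smallest index, breaking ties in a fixed order. After $n$ rounds output $\hat\theta=\frac1n\sum_t X_t$.
\end{quote}
The algorithm printed in \cite{MKY} is the case $b(s)=\sqrt{8\alpha s\log n}$.

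\subsection{Regret Analysis}

The output is unbiased, because the $X_t-\theta$ are martingale differences. By \eqref{orth},
\begin{equation}\label{add}
n^2\Reg(n)=\sum_i\Delta_i\,\E[T_i].
\end{equation}
In the proofs we rescale the data so that $\Gamma=1$. Let
\[
Z=\max_{1\le s\le n}\big(\LCB_1(s)-\mu_1\big)^+ .
\]
Appendix \ref{app} proves two inequalities. The first is a tail bound: for all $x,z>0$,
\begin{equation}\label{tail}
\Prob\big[\exists s\ge1:\ Q_i(s)>(s-1)(\mu_i+z)+(2+1/z)x\big]\le e^{-x}.
\end{equation}
The second comes from Wald's identity:
\begin{equation}\label{key}
n^2\Reg(n)\le n\,\E[Z]+k\,b(n/k)+\sqrt{2kn}+\sum_i(\mu_i+\Delta_i).
\end{equation}
It remains to bound $\E[Z]$, which involves only the samples of arm $1$.

\begin{theorem}\label{upper}
Let $n\ge2$ and $b(s)=\sqrt{8\alpha s\log n}+4\log n$. Then $\Reg(n)\in O(n^{-3/2}\sqrt{\log n})$. More precisely,
\[
\Reg(n)\le\frac{5\sum_i\Delta_i}{n^2}+\frac{4\Gamma(1+\sqrt\alpha)\sqrt{2k\log n}}{n^{3/2}} .
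\]
\end{theorem}

\begin{proof}
Put $\ell=2\log n\ge1$. For $s\le n$ and $y>0$, take $z=\sqrt{\ell/s}$ and $x=\ell+y$ in \eqref{tail}. Since
\[
sz+(2+1/z)x=2\sqrt{\ell s}+2\ell+\big(2+\sqrt{s/\ell}\big)y\le b(s)+3sy,
\]
we get $\Prob[\LCB_1(s)>\mu_1+3y]\le n^{-2}e^{-y}$. Summing over $s$ and integrating over $y$ gives $\E[Z]\le3/n$. By \eqref{key},
\[
n^2\Reg(n)\le2\sum_i\Delta_i+k\sqrt d+\sqrt{8\alpha kn\log n}+4k\log n+\sqrt{2kn}+3 .
\]
This proves the rate.

To match the constants of \cite{MKY}, put $U=4\sqrt{2kn\log n}$. If $n\le U$, then \eqref{add} is at most $n\sqrt d\le\sqrt\alpha\,U$. Otherwise $U>32k\log n>22k$, and the last five terms above sum to at most
$(\frac{\sqrt\alpha}{22}+\frac{\sqrt\alpha}{2}+\frac18+\frac13+\frac17)U\le(1+\sqrt\alpha)U$.
\end{proof}

A constant $b$ gives a better bound, and its analysis needs no union bound.

\begin{theorem}\label{nolog}
Let $b$ be the constant $B=2\sqrt{n/k}$. Then
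\[
\Reg(n)\le\frac{7\Gamma\sqrt k}{n^{3/2}}+\frac{2\sum_i\mu_i}{n^2}.
\]
\end{theorem}

\begin{proof}
If $Z>z>0$, then $Q_1(s)>(s-1)(\mu_1+z)+B+z$ for some $s$. By \eqref{tail},
\[
\E[Z]\le\int_0^\infty\exp\Big(-\frac{B+z}{2+1/z}\Big)dz
\le\int_0^1e^{-Bz/3}dz+\int_1^\infty e^{-(B+z)/3}dz
\le\frac3B+3e^{-B/3}\le\frac7B .
\]
Insert this in \eqref{key} and use $\frac72+2+\sqrt2<7$.
\end{proof}

\section{Regret Decomposition}\label{dec}

Now let $\theta$ be scalar, and let arm $i$ have a regular density $f_i(\cdot\,;\theta)$, not necessarily Gaussian. The history has density
\begin{equation}\label{dens}
\prod_{t=1}^n\pi_t(a_t\mid a_1,x_1,\dots,a_{t-1},x_{t-1})\,f_{a_t}(x_t;\theta),
\end{equation}
where the policy factors $\pi_t\in[0,1]$ do not depend on the environment. Apply the product rule for each of the finitely many action sequences. It shows that this family is regular and that its score is the sum of the scores of the $n$ observations. By \eqref{orth}, its information is $\mathcal I=\sum_i I_i^\theta\,\E[T_i]$. As in \cite{MKY}, write $\Reg(n)=R_{\tilde\theta}(n)+R_I(n)$, where
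\[
R_{\tilde\theta}(n)=\E(\hat\theta-\theta)^2-\frac1{\mathcal I},\qquad
R_I(n)=\frac1{\mathcal I}-\frac1{n\max_iI_i^\theta}.
\]

\section{Lower Bound}\label{low}

Let $P_{\theta,\sigma}$ be regular in $\theta$, with information $I^\theta_\sigma$. Fix $\theta$ and $\sigma_1$ with $I=I^\theta_{\sigma_1}>0$. Assume there are $L,J>0$ such that, for every sufficiently small $\Lambda>0$, some $\sigma'$ satisfies
\begin{equation}\label{hyp}
I^\theta_{\sigma'}=I+\Lambda,\qquad \Lambda\ge L|\sigma'-\sigma_1|,\qquad
D:=\KL(P_{\theta,\sigma_1},P_{\theta,\sigma'})\le J(\sigma'-\sigma_1)^2 .
\end{equation}
The middle condition is the reverse Lipschitz assumption of \cite{MKY}. Regularity and the other two conditions are used within the proof given there, with $J$ the Fisher information about $\sigma$.

\begin{theorem}\label{lower}
Let $k\ge2$ and let $n$ be sufficiently large. For every policy and every unbiased estimator there is an environment in which
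\[
\Reg(n)\ge\frac{L\sqrt{k-1}}{4e\sqrt J\,I^2}\;n^{-3/2}.
\]
\end{theorem}

As in \cite{MKY}, the environment depends on $n$.

\subsection{Lower Bound for the Term $R_I(n)$}

Suppose that $D\le(k-1)/(2n)$. Let $\nu$ give every arm the distribution $P_{\theta,\sigma_1}$, and choose an arm $h$ with $\E_\nu[T_h]\le n/k$. Form $\nu'$ by giving arm $h$ the distribution $P_{\theta,\sigma'}$ instead.

For $g\in[0,1]$ and $r>0$,
\[
g-(e-1)gr\le r-1-\log r .
\]
Indeed, the left side is linear in $g$, and the cases $g=0$ and $g=1$ are $\log u\le u-1$ at $u=r$ and $u=er$. (This is a pointwise form of the variational inequality for relative entropy.)

Take $g=1-T_h/n$, and let $r$ be the density of the history under $\nu'$ divided by its density under $\nu$. Then $\E_\nu[r]\le1$ and $\E_\nu[gr]\le\E_{\nu'}[g]$. The policy factors in \eqref{dens} cancel, so $\E_\nu[-\log r]=D\,\E_\nu[T_h]$ by Wald's identity. Hence
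\[
(e-1)\,\E_{\nu'}[g]\ge\E_\nu[g]-D\,\E_\nu[T_h]\ge\frac{k-1}{k}-\frac{k-1}{2k}\ge\frac14 .
\]
In $\nu'$ we have $\mathcal I=n(I+\Lambda)-n\Lambda\,\E_{\nu'}[g]$, and therefore
\begin{equation}\label{RI}
R_I(n)\ge\frac{\Lambda}{4(e-1)\,n\,(I+\Lambda)^2}.
\end{equation}

\subsection{Lower Bound for the Term $R_{\tilde\theta}(n)$}

Vary the common parameter in $\nu'$. If the mean squared error is unbounded near $\theta$, then so is the regret, and the theorem holds. Otherwise \eqref{CR}, applied to the family \eqref{dens}, gives $R_{\tilde\theta}(n)\ge0$. Working with the whole history avoids the conditioning on $A_1,\dots,A_n$ in \cite{MKY}, which can change the law of the samples.

\subsection{Combining The Results}

Take $\Lambda=L\sqrt{(k-1)/(2Jn)}$. By \eqref{hyp}, $D\le J\Lambda^2/L^2=(k-1)/(2n)$. So in $\nu'$,
\[
\Reg(n)\ge\frac{L\sqrt{k-1}}{4\sqrt2\,(e-1)\sqrt J\,(I+\Lambda)^2}\;n^{-3/2}.
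\]
Since $\sqrt2\,(e-1)<e$ and $\Lambda\to0$, Theorem \ref{lower} follows. \qed

\section{Discussion}\label{disc}

\subsection{The Logarithmic Factor}

It is asked in \cite{MKY} whether a modified algorithm can avoid the logarithm. Theorem \ref{nolog} shows that it can: subtract a fixed amount from each sum of squares and play greedily.

\subsection{Impacts of Dimension $d$}

The dependence on $d$ is also left open in \cite{MKY}. For Gaussian sources with $k\ge2$ and $n\ge kd$, the minimax regret lies between
\[
\tfrac1{81}\,\Gamma\sqrt k\,n^{-3/2}\qquad\text{and}\qquad 9\,\Gamma\sqrt k\,n^{-3/2}.
\]
The upper bound is Theorem \ref{nolog} with $\mu_i\le\Gamma\sqrt d$.

For the lower bound, use covariances $\operatorname{diag}(\sigma,\eta,\dots,\eta)$ with $\eta=\Gamma/(2\sqrt d)$. Take $\sigma_1=\Gamma/2$ and $\sigma'=\sigma_1/(1+u)$, where $u=\sqrt{2(k-1)/n}$. Then $I=2/\Gamma$, $\Lambda=uI$, and
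\[
D=\tfrac12\big(u-\log(1+u)\big)\le u^2/4=(k-1)/(2n).
\]
The first coordinate thus contributes at least the right side of \eqref{RI}, and by \eqref{CR} each other coordinate contributes a nonnegative amount. The constant follows from $\sqrt{k/n}\le u\le\sqrt2$.

\subsection{Further Distribution Families}

Our upper bounds use normality for the independence and the moments of the increments of $Q_i$, and for the efficiency of the sample mean. We do not obtain a matching upper bound for all the families of Theorem \ref{lower}.

\appendix

\section{Proof of Algorithm}\label{app}

Recall that $\Gamma=1$. We have $Q_i(1)=0$ and Helmert's classical identity
\[
Y_{i,s}:=Q_i(s+1)-Q_i(s)=\Big\|\sqrt{\tfrac{s}{s+1}}\,\big(X^i_{s+1}-\bar X^i_s\big)\Big\|^2 .
\]
The vectors inside the norm are jointly Gaussian, centered and uncorrelated, each with covariance $\Sigma_i$. So $Y_{i,1},Y_{i,2},\dots$ are i.i.d.\ copies of $\sum_j\gamma_jG_j^2$, where the $G_j$ are independent standard normals and the $\gamma_j$ are the eigenvalues of $\Sigma_i$. Their mean is $\mu_i$ and their variance is $2\sum_j\gamma_j^2\le2$.

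\begin{lemma}[Trace concentration]
Inequality \eqref{tail} holds for every arm $i$ and all $x,z>0$.
\end{lemma}

\begin{proof}
Let $\lambda=1/(2+1/z)$. As in \cite{LM},
\[
\log\E e^{\lambda(Y_{i,1}-\mu_i)}=\sum_j\sum_{m\ge2}\frac{(2\lambda\gamma_j)^m}{2m}\le\frac{\lambda^2}{1-2\lambda}=\lambda z .
\]
Hence $\exp\big(\lambda[Q_i(s)-(s-1)(\mu_i+z)]\big)$, $s\ge1$, is a supermartingale starting at $1$. Apply Ville's inequality.
\end{proof}

\begin{lemma}[Regret analysis]
Inequality \eqref{key} holds for every concave nondecreasing $b\ge0$.
\end{lemma}

\begin{proof}
Let $N_i=(T_i-1)^+$. If $N_i\ge1$, then arm $i$ holds $N_i$ samples just before its last pull. Its index is then finite and minimal, so arm $1$ has already been pulled and $\LCB_i(N_i)\le\mu_1+Z$. That is,
\[
\sum_{s<N_i}Y_{i,s}\le N_i(\mu_1+Z)+b(N_i).
\]
Add $Y_{i,N_i}$ to both sides, and bound its deviation from $\mu_i$ by the Euclidean norm of all the deviations:
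\[
\sum_{s\le N_i}(Y_{i,s}-\mu_1)\le N_iZ+b(N_i)+\mu_i+\Big(\sum_{s\le N_i}(Y_{i,s}-\mu_i)^2\Big)^{1/2}.
\]
This also holds when $N_i=0$.

The event $\{N_i\ge s\}$, that arm $i$ is pulled an $(s+1)$th time, is determined by $Y_{i,1},\dots,Y_{i,s-1}$ and the other arms. It is therefore independent of $Y_{i,s}$. Wald's identity for both sums and Jensen's inequality give
\[
\Delta_i\,\E[N_i]\le\E\big[N_iZ+b(N_i)\big]+\mu_i+\sqrt{2\,\E[N_i]} .
\]
Sum over $i$, using $\sum_iN_i\le n$ and the concavity of $b$ and of the square root. Since $T_i\le N_i+1$, \eqref{add} gives \eqref{key}.
\end{proof}

\section{The Printed Confidence Radius}

The appendix of \cite{MKY} applies a sub-Gaussian tail bound to the best arm at every sample size. At small sample sizes the sample variance has only an exponential tail, and this affects the conclusion.

\begin{proposition}\label{counter}
Let $d=1$, $k=2$ and $\Gamma=1$, with variances $\mu_1=\frac12$ and $\mu_2=1$. With the printed choice $b(s)=4\sqrt{s\log n}$, the regret is at least $n^{-1}e^{-O(\sqrt{\log n})}$. In particular, it is not $O(n^{-3/2}\sqrt{\log n})$.
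\end{proposition}

\begin{proof}
By \eqref{tail} with $x=z=1$, with probability at least $1-1/e$ we have $Q_2(s)\le2s+1$ for all $s\ge1$. The index of arm $2$ then never exceeds $3$. Independently, $Q_1(2)$ is distributed as $G^2/2$ with $G$ standard normal, so
\[
\Prob[\LCB_1(2)>3]=\Prob\big[G^2>12+8\sqrt{2\log n}\big]=e^{-O(\sqrt{\log n})}.
\]
When both events occur, arm $1$ is never pulled a third time, and $T_2\ge n-2$. The claim follows from \eqref{add}.
\end{proof}

\end{document}
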